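# Online Strategic Classification with Partial Feedback Beyond Massart Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a principal who announces linear classifiers to strategic agents and sees labels only for those it admits. Zhao, Mao and Liang [2025] obtain regret $\tilde O(\sqrt T)$ under Massart noise and Euclidean manipulation costs, and leave other noise models open. We show that this rate does not extend to arbitrary label noise. For standard Gaussian features in dimension $d\ge\ln^2T$, every algorithm has regret $\tilde\Omega(T^{5/8})$ against the best linear classifier, even when the Massart condition fails only on a slab of probability at most $1/\ln T$. The geometry of the cost matters. Under $\ell_1$ costs with known tie-breaking, an inefficient algorithm attains $O(d^2T^{3/5}\ln T)$ for every distribution, and the exponent $3/5$ is optimal. Finally, if agents may give up $T^{-2/3}$ of their utility in an unknown, label-dependent way, the Euclidean lower bound rises to $T^{2/3-\delta}$ for every $\delta>0$, which matches the exponent of explore-then-commit. For exact Euclidean best responses, a gap between $5/8$ and $2/3$ remains.

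## 1 Introduction

A lender who publishes a linear approval rule learns least about the applicants who matter most. Those who narrowly miss the bar move onto it, which erases their distance from it. Those who miss it widely are rejected, which hides their labels. The lender can collect clean data by approving everyone, but pays a constant price in each such cycle.

Zhao et al. [2025] found a cheaper source of information. They project the reports of manipulating agents to form proxy features, and contrast the proxies gathered under two parallel classifiers. When labels follow a halfspace with Massart noise, this gives regret $\tilde O(\sqrt T)$, with polynomial dependence on the dimension. The first limitation they list is the noise model. One could hope to remove it, since without manipulation $\tilde O(\sqrt{dT})$ regret is possible for arbitrary labels.

We determine how far such an extension can go in three settings. Throughout, the principal announces linear classifiers and competes with the best of them.

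First, we keep the manipulation model of Zhao et al. and prove a regret lower bound of $\tilde\Omega(T^{5/8})$ (Theorem 1). The features are standard Gaussian in dimension $d\ge\ln^2T$, and the Massart condition holds outside a thin slab. Hence no guarantee of the form $\mathrm{poly}(d)\,T^{\alpha}$ with $\alpha<5/8$ holds for arbitrary noise. The proof treats the proxy data as an X-ray image of the labels, taken along the normal of the announced classifier. We hide the best classifier from the images taken by about $T^{1/4}$ competitors at once.

Second, we allow each agent to fall $T^{-2/3}$ short of optimal utility. On the same class of distributions, the optimal exponent in polylogarithmic dimension is then $2/3$ (Theorem 2). An algorithm that tolerates this slack cannot improve on the exponent of explore-then-commit.

Third, we show that the optimal exponent is $3/5$ under $\ell_1$ costs (Theorem 3). Since $3/5<5/8$, Euclidean costs are polynomially harder than $\ell_1$ costs in polylogarithmic dimension.

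### 1.1 Related Literature

**Strategic Classification** The model goes back to Hardt et al. [2016]. Ahmadi et al. [2021] give mistake bounds for separable data under Euclidean and weighted $\ell_1$ costs. Balcan and Beyhaghi [2025] handle adversarial noise in an active-learning model with queried labels. The lower bounds of Chen et al. [2020], Ahmadi et al. [2023] and Hutton et al. [2026] concern adversarial agent sequences with full label feedback.

Besides Zhao et al. [2025], the closest work is that of Harris et al. [2023]. They study one-sided feedback with linear expected rewards and obtain $T^{2/3}$ regret by first admitting everyone. Theorem 2(b) is a routine adaptation of their idea. We know of no earlier lower bound above $\sqrt T$ for i.i.d. agents with known Euclidean costs and one-sided feedback.

**Partial Feedback and Tomography** Without manipulation, one-sided feedback reduces to a contextual bandit [Bechavod et al., 2019], to which Exp4 applies [Auer et al., 2002]. Our testing argument and narrow bump follow bandit lower bounds [Auer et al., 2002, Kleinberg, 2004], and our algorithm follows policy elimination [Dudík et al., 2011].

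Functions invisible to finitely many X-ray projections are classically called ghosts [Logan, 1975, Louis, 1981]. Vanishing moments along a hidden direction appear in Diakonikolas et al. [2017]. Exponentially large point sets with only acute angles are due to Erdős and Füredi [1983]; see also Bevan [2006]. Our contribution is to combine these ideas into a label perturbation that is nearly invisible to many classifiers and remains hard to detect from clean data.

### 1.2 Notation

We write $L=\ln T$, $|\cdot|$ for Euclidean length, and $\pi_w$ for the projection onto $w^\perp$. The first coordinate of $x$ is $x_0$. The standard normal density is $\phi$, and $\|g\|$ is the $L^2$ norm under the standard Gaussian measure on the domain of $g$.

Positive constants $c,C$ may change between lines and depend only on the fixed parameters $\gamma,\bar\eta,\delta$. We write $A\lesssim B$ if $A\le L^CB$ for large $T$. A quantity is *negligible* if it is $O(T^{-k})$ for every $k$, uniformly in $d$ and in the classifier. For example, a centered Gaussian exceeds $cL$ standard deviations with negligible probability.

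## 2 Problem Setup

**Distributional Assumptions** Agents $(x_t,y_t)\in\mathbb R^d\times\{\pm1\}$, $t\le T$, are i.i.d. Put $f(x)=\mathbb E[y\mid x]$. Our Euclidean lower bounds hold within the following class.

**Assumption 1** (Nearly Massart noise). *The features are standard Gaussian. For a fixed $\bar\eta\in(0,1/2)$, we have $\mathbb P(y\ne\mathrm{sgn}(x_0)\mid x)\le\bar\eta$ whenever $|x_0|>1/L$.*

Gaussian features satisfy the regularity conditions of Zhao et al. The only departure from their distributional model is the slab $|x_0|\le1/L$, whose probability is below $1/L$.

**Agent Feature Manipulation** An agent gains $+1$ if admitted and $-1$ otherwise, and pays $2|\hat x-x|/\gamma$ to report $\hat x$. A classifier is a pair $a=(w,\tau)$ with $|w|=1$ and $\tau\in[-\infty,\infty]$. It admits reports with $\langle w,\hat x\rangle\ge\tau+\gamma$.

As in Zhao et al., agents with $\tau\le\langle w,x\rangle<\tau+\gamma$ report $\pi_wx+(\tau+\gamma)w$. We call them *pooled*. All others report truthfully. Thus an agent is admitted exactly when $\langle w,x\rangle\ge\tau$. The principal sees every report and the labels of admitted agents. It may choose each classifier adaptively and at random before announcing it.

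We also consider two variants.

- An *$\epsilon$-best response rule* maps $(x,y,a)$ to a report whose utility is within $\epsilon$ of the optimum. The rule is part of the unknown instance.
- Under the *$\ell_1$ cost* $2\|\hat x-x\|_1/\gamma$, the classifier $(w,\tau)$ admits reports with $\langle w,\hat x\rangle\ge\tau+\gamma\|w\|_\infty$. Agents change only the first coordinate $k$ that maximizes $|w_k|$, moving in the *direction* $\mathrm{sgn}(w_k)e_k$. Admission is again equivalent to $\langle w,x\rangle\ge\tau$.

**Principal's Regret** Under exact responses the error of $a$ is $\mathbb P(y=1)-V(a)$, where
$$V(a)=\mathbb E\big[f(x);\ \langle w,x\rangle\ge\tau\big].$$
Let $\mathrm{gap}(a)=\sup V-V(a)$ and $\mathrm{Reg}=\sum_t\mathrm{gap}(a_t)$. Under approximate responses we compare the actual error with the same benchmark, $\mathbb P(y=1)-\sup V$.

**Information in One Cycle** For $\zeta\in w^\perp$, define
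$$\mathcal A_ag(\zeta)=\int_\tau^{\tau+\gamma}g(\zeta+hw)\,\phi(h)\,dh .$$
Pooled agents reveal the labels only through $\mathcal A_af$.

**Lemma 1.** *Take standard Gaussian features and exact Euclidean responses. Suppose $|f_0|,|f_0+g|\le1-\bar\eta/2$. The KL divergence from the observation under $f_0$ to that under $f_0+g$ is at most $C\|g\|^2$. If $|\tau|\le1$, it is also at most*
$$C\|\mathcal A_ag\|^2+C\,\mathbb E\big[g^2;\ \langle w,x\rangle\ge\tau+\gamma\big].$$

## 3 The Construction

### 3.1 Overview of the Construction

We start with $K$ tied classifiers and make one of them better by adding a *needle*: a perturbation of height $\kappa$ and width $\ell$ along its boundary. The winner gains about $\kappa\ell$ per cycle. A clean observation carries information $\kappa^2\ell$ about the needle, and playing the winner carries $\kappa^2\ell^2$.

Playing a competitor still leaks information $\kappa^2\ell^3$, through the agents near both boundaries. This leak makes it useless to have more than $1/\ell$ competitors, and leads to the exponent $3/5$.

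Under Euclidean costs, each competitor pools along a different direction. We can therefore cancel its leak with a separate *mask*, placed deep inside the pooled band. A mask has squared norm about $\kappa^2\ell^3$, so $\ell^{-2}$ nearly orthogonal masks are no easier to detect than the needle itself. Raising $K$ from $\ell^{-1}$ to $\ell^{-2}$ gives the exponent $5/8$.

Two difficulties remain. Each mask must be invisible to the other competitors, which Section 3.2 arranges. The principal can also shift or tilt a competitor to undo the cancellation, as pairwise contrast does. Section 3.3 makes such moves costly.

### 3.2 An Acute Family of Classifiers

Let $K=2^n\in[T^{1/4},2T^{1/3}]$ and $D=n(n+1)/2$, so that $D+1\le L^2\le d$. Index the $D$ coordinates after $x_0$ by the subsets $\alpha\subseteq[n]$ of size one or two. Put $\theta=L^{-2}$, $\beta=\theta/\sqrt D$ and $\omega=\sqrt{1-\theta^2}$. For $u\in\{\pm1\}^n$, define the unit vector
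$$w_u=\Big(\omega,\ \big(\beta\textstyle\prod_{i\in\alpha}u_i\big)_\alpha,\ 0,\dots,0\Big).$$
Note that $\beta\gtrsim1$, and that $2\beta\le|w_u-w_v|\le2\theta$ for $u\ne v$. Let $\xi_{uv}=\pi_{w_u}w_v$.

**Proposition 1.** *If $v\ne u$ and $v'\ne u$, then $\langle\xi_{uv},w_{v'}\rangle\ge2\beta^2$. In particular, $|\xi_{uv}|\ge\beta$.*

Define the disjoint cells
$$\mathcal C_u=\{(w,\tau):|w-w_u|+|\tau|\le\beta^2\},$$
and let $r(a)=\min\{1,\ \min_u|w-w_u|+|\tau|\}$. A classifier outside all cells has $r(a)\gtrsim1$.

### 3.3 A Baseline That Penalizes Every Other Classifier

**Proposition 2.** *There is a function $f_0$ with*
$$\big|f_0(x)-(1-\bar\eta)\,\mathrm{sgn}(x_0)\,\mathbb I(|x_0|>1/L)\big|\le\bar\eta/4$$
*such that, under $f_0$, every $\mathrm{gap}_0(w_u,0)$ is negligible and every classifier satisfies*
$$\mathrm{gap}_0(a)\ge L^{-C}r(a)^2-\text{negligible}.$$

If $|g|\le\bar\eta/4$, then $f_0+g$ satisfies Assumption 1 and the hypothesis of Lemma 1.

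### 3.4 The Needle and Its Masks

Fix an integer $N\ge2$ and a smooth function $\Psi$ supported in $(-1,1)$ such that
$$|\Psi|\le\Psi(0)=1,\qquad \int t^k\Psi(t)\,dt=0\quad(0\le k<N).$$
A translated and rescaled $N$-th derivative of a smooth bump has these properties. Fix also a smooth $\chi$ supported in $[\gamma/3,2\gamma/3]$ with $\int\chi\phi=1$. For $u\ne v$, set
$$S_v(x)=-\Psi'\Big(\frac{\langle w_v,x\rangle}{\ell}\Big),\qquad B_{uv}(t)=\frac{\ell\phi(0)}{\langle w_u,w_v\rangle}\Psi\Big(\frac t\ell\Big),$$
$$M_{uv}(x)=-B_{uv}(\langle\xi_{uv},x\rangle)\,\chi(\langle w_u,x\rangle),\qquad G_v=S_v+\sum_{u\ne v}M_{uv}.$$
Here $S_v$ is the needle, and $M_{uv}$ hides it from classifier $u$. The mask oscillates along $\xi_{uv}$. By Proposition 1, every other competitor integrates across this oscillation and sees almost nothing.

**Proposition 3.** *Let $\ell=T^{-1/8}$, $N=2$ and $\ell^{-2}\le K<2\ell^{-2}$. For every $v$:*

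1. *$|G_v|\le C/\ell$ and $\|G_v\|^2\lesssim\ell$.*
2. *If $a$ lies in any cell, then $\mathbb E[G_v^2;\langle w,x\rangle\ge\tau+\gamma]$ is negligible.*
3. *If $a\in\mathcal C_u$ with $u\ne v$, then $\|\mathcal A_aG_v\|^2\lesssim\ell\,r(a)^2+\ell^4$.*
4. *If $a\in\mathcal C_v$, then $\|\mathcal A_aG_v\|^2\lesssim\ell^2$. Moreover, $\mathbb E[G_v;\langle w_v,x\rangle\ge0]\ge\ell/3$.*

Part 3 is the central estimate. Moving a distance $r$ from a competitor reveals information of order $\ell r^2$ at a cost of order $r^2$. Up to logarithms, this ratio is no better than that of admitting everyone.

## 4 Regret Bounds

Fix $\gamma>0$ and $\bar\eta\in(0,1/2)$.

**Theorem 1.** *Consider the Euclidean cost and exact best responses. For all large $T$, every $d\ge\ln^2T$ and every algorithm, some instance satisfying Assumption 1 has*
$$\mathbb E[\mathrm{Reg}]\ge T^{5/8}/(\ln T)^C .$$

A small sideways move costs a pooled agent only a second-order amount. Agents with very little slack can therefore do the work of the masks, and they leave no trace in clean data.

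**Theorem 2.** *Consider the Euclidean cost.*

*(a) Fix $\delta>0$. For all large $T$, every $d\ge\ln^2T$ and every algorithm, some instance satisfying Assumption 1, with a $T^{-2/3}$-best response rule, has $\mathbb E[\mathrm{Reg}]\ge T^{2/3-\delta}$.*

*(b) For standard Gaussian features, arbitrary labels and any $\epsilon$-best response rule with $\epsilon\in[0,1]$, explore-then-commit has $\mathbb E[\mathrm{Reg}]=O(d^{1/3}T^{2/3}+\epsilon\gamma T)$.*

Under the $\ell_1$ cost there are only $2d$ pooling directions. Classifiers that share a direction can be contrasted even when they are not parallel.

**Theorem 3.** *Consider the $\ell_1$ cost and exact best responses, with the tie-breaking of Section 2.*

*(a) For every distribution of $(x,y)$, Algorithm 1 in Appendix A.4 has $\mathbb E[\mathrm{Reg}]=O(d^2T^{3/5}\ln T)$.*

*(b) For all large $T$, every $d\ge1$ and every algorithm, some instance with standard Gaussian features has $\mathbb E[\mathrm{Reg}]\ge cT^{3/5}$.*

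## 5 Concluding Remarks

The $\sqrt T$ rate of Zhao et al. depends on the noise condition holding right up to the decision boundary. Without it, the optimal exponent depends on how agents manipulate.

Our results have three limitations. First, for exact Euclidean responses and Gaussian features in polylogarithmic dimension, we place the exponent in $[5/8,2/3]$ but do not determine it. Second, Theorems 1 and 2(a) need $d\ge\ln^2T$, so they do not exclude better rates in fixed dimension. Third, Algorithm 1 is not computationally efficient.

## A Technical Appendices

### A.1 Technical Lemmas

We use three standard facts about a sample of $n_0$ i.i.d. points, where $2\le n_0\le T$ [Blumer et al., 1989, Vershynin, 2018].

- **(V1)** Halfspaces induce at most $(n_0+1)^{d+1}$ labelings of the sample.
- **(V2)** With probability at least $1-1/T$, any two halfspaces that agree on the sample differ on a set of probability $O(dL/n_0)$.
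- **(V3)** Over a class of VC dimension $O(d)$, the expected supremum deviation of empirical from true probabilities is $O(\sqrt{d/n_0})$.

Below, $\mathrm{KL}_v(a)$ is the divergence from the one-cycle observation under instance $0$ to that under instance $v$, when $a$ is announced.

**Lemma 2.** *Consider instances $0,1,\dots,K$ with $K\ge4$, and disjoint sets of classifiers $\mathcal C_1,\dots,\mathcal C_K$. Suppose that $\mathrm{gap}_v(a)\ge\Delta$ whenever $a\notin\mathcal C_v$, and that every $a$ satisfies*
$$\frac1K\sum_{v=1}^K\mathrm{KL}_v(a)\le\frac1{16}\Big(\frac{\mathrm{gap}_0(a)}R+\frac1T\Big).$$
*Then every algorithm has expected regret at least $\min\{R,T\Delta/2\}$ on some instance.*

*Proof.* Suppose the expected regret on instance $0$ is at most $R$. By the chain rule, the divergence between full transcripts is at most $1/8$ on average over $v$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. If $T_v$ counts the cycles spent in $\mathcal C_v$, then
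$$\frac1K\sum_v\mathbb E_vT_v\le \frac TK+\frac T4\le \frac T2.$$
Some $v$ therefore has regret at least $T\Delta/2$. ∎

**Lemma 3.** *If $|F^{(N)}|\le A$ on $\mathbb R$ and $b\neq0$, then for every $s$,*
$$\Big|\int\Psi\Big(\frac{s+bh}{\ell}\Big)F(h)\,dh\Big|\le CA\,(\ell/|b|)^{N+1}.$$
*The same holds with $\Psi'$ in place of $\Psi$.*

*Proof.* Subtract the Taylor polynomial of $F$ of degree $N-1$ at $-s/b$. It integrates to zero against either function. The remainder is at most $A(\ell/|b|)^N$ on the support, which has length at most $2\ell/|b|$. ∎

**Lemma 4.** *Let two measures on $\mathbb R$ have equal finite mass and densities $q_1\phi$ and $q_2\phi$. Suppose $q_1,q_2\ge q>0$ and $|q_1-q_2|\le\varepsilon\le q/2$. The increasing map carrying the first measure to the second moves every point by at most $2\varepsilon/q$.*

*Proof.* Let $\bar\Phi$ be the Gaussian upper tail. Since the masses agree, the distribution functions differ at $t$ by at most $\varepsilon\bar\Phi(|t|)$. The Gaussian hazard rate is at least $\sqrt{2/\pi}$ on $[0,\infty)$. Hence for $s\le1$, both $[t-s,t]$ and $[t,t+s]$ have Gaussian mass at least $s\bar\Phi(|t|)/2$. For $s=2\varepsilon/q$, the second measure gives each interval mass at least $\varepsilon\bar\Phi(|t|)$, so the image of $t$ lies in $[t-s,t+s]$. ∎

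### A.2 Proofs for Sections 2 and 3

**Proof of Lemma 1.** The report has the same law under both instances. Two sign variables with means $m_0,m_1$ have divergence at most $(m_0-m_1)^2/(1-m_1^2)$. Revealing $(x,y)$ in full therefore gives the first bound.

Now let $q=\int_\tau^{\tau+\gamma}\phi$, which is at least $c$ when $|\tau|\le1$. The projection $\zeta=\pi_wx$ is independent of $\langle w,x\rangle$. Given a pooled report with projection $\zeta$, the two label means differ by $\mathcal A_ag(\zeta)/q$. Truthful admitted agents contribute the second term, and rejected agents contribute nothing. ∎

**Proof of Proposition 1.** Let $I$ and $I'$ be the nonempty sets of indices where $v$ and $v'$ differ from $u$. If they share an index $i$, take $\alpha=\{i\}$. Otherwise take $\alpha=\{i,j\}$ with $i\in I$ and $j\in I'$. In both cases, $w_v$ and $w_{v'}$ both differ from $w_u$ in coordinate $\alpha$.

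That coordinate contributes $4\beta^2$ to $\langle w_v-w_u,w_{v'}-w_u\rangle$, and no coordinate contributes a negative amount. Therefore
$$\langle\xi_{uv},w_{v'}\rangle=\langle w_v-w_u,w_{v'}-w_u\rangle-\tfrac14|w_v-w_u|^2|w_{v'}-w_u|^2\ge4\beta^2-4\theta^4\ge2\beta^2,$$
because $\theta^4=\theta^2D\beta^2\le L^{-2}\beta^2$. Taking $v'=v$ gives $|\xi_{uv}|^2\ge2\beta^2$. ∎

**Proof of Proposition 2.**

*Step 1: a polynomial maximized at the $w_u$.* Put $\varrho=\beta/\omega$. On $\mathbb R^{D+1}$, define
$$Q(w)=\sum_i\big(w_{\{i\}}^2-\varrho^2w_0^2\big)^2+\sum_{i<j}\big(w_{\{i\}}w_{\{j\}}-\varrho\,w_0w_{\{i,j\}}\big)^2,$$
$$P(w)=\frac{w_0}{2\omega}\Big(3|w|^2-\frac{w_0^2}{\omega^2}\Big)|w|^2-\frac{w_0Q(w)}{10}.$$
The polynomial $P$ is homogeneous of degree five.

Let $|w|=1$ and $\lambda=w_0/\omega$, so that $Q\le4$ and $|\lambda|\le1.1$. Then $P=\lambda[(3-\lambda^2)/2-\omega Q/10]$ has the sign of $w_0$, and $|P|\le1$. Also
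$$1-P(w)=\tfrac12(\lambda-1)^2(\lambda+2)+w_0Q(w)/10 .$$
Thus $P(w_u)=1$. Moreover, $1-P\ge c$ when $w_0\le1/2$, and $1-P\ge Q/20$ when $w_0\ge1/2$.

In the latter case, let $b_\alpha=w_\alpha/(\varrho w_0)$ and $u_i=\mathrm{sgn}(b_{\{i\}})$. We have $|b_{\{i\}}|\lesssim1$ and
$$|b_{\{i\}}-u_i|\le|b_{\{i\}}^2-1|\lesssim\sqrt Q,\qquad|b_{\{i,j\}}-b_{\{i\}}b_{\{j\}}|\lesssim\sqrt Q .$$
Hence $|b_\alpha-\prod_{i\in\alpha}u_i|\lesssim\sqrt Q$ for every $\alpha$. Since $w$ is the normalization of $(1,\varrho b)$, we get $|w-w_u|\lesssim\sqrt Q$. In all cases,
$$1-P(w)\gtrsim\min_u|w-w_u|^2. \tag{1}$$

*Step 2: realizing $P$ as a value function.* A prime on a vector denotes its first $D+1$ coordinates. Let $\varphi$ be the standard Gaussian density on $\mathbb R^{D+1}$, and define the degree-five polynomial
$$F(x)=-\frac{P(\nabla)\varphi(x')}{\phi^{(4)}(0)\,\varphi(x')}.$$
Let $w\in\mathbb R^d$ be a unit vector. Push the signed measure $F\,d\mathbb P$ forward by $x\mapsto\langle w,x\rangle$. Taking Fourier transforms shows that the result has density $-P(w')\phi^{(5)}/\phi^{(4)}(0)$. Consequently
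$$\mathbb E[F;\langle w,x\rangle\ge\tau]=P(w')\,\Theta(\tau),\qquad\Theta(\tau)=\frac{\phi^{(4)}(\tau)}{\phi^{(4)}(0)}=\frac13\int s^4\cos(\tau s)\phi(s)\,ds.$$
The integral formula gives $|\Theta(\tau)|<1$ for $\tau\neq0$ and $\Theta''(0)<0$. Also $\Theta(\pm\infty)=0$. Hence $1-|\Theta(\tau)|\ge c\min\{1,\tau^2\}$.

If $w'=0$, the value above is zero. Otherwise it is the product of $|w'|^5$, $P(w'/|w'|)$ and $\Theta(\tau)$. If one of these factors is nonpositive, the product is at most $1-c$. If all are positive, the product is at most each of them. Since the squared distance from $w$ to $w'/|w'|$ is $2(1-|w'|)$, inequality (1) gives
$$1-P(w')\Theta(\tau)\gtrsim r(a)^2. \tag{2}$$

*Step 3: truncation.* On $\{|x'|\le L^2\}$ we have $|F|\lesssim1$, and $\mathbb E[|F|;|x'|>L^2]$ is negligible. Choose $\varepsilon_0=L^{-C}$ so that $\varepsilon_0|F|\le\bar\eta/4$ on the first set, and put
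$$f_0(x)=(1-\bar\eta)\,\mathrm{sgn}(x_0)\,\mathbb I(|x_0|>1/L)+\varepsilon_0F(x)\,\mathbb I(|x'|\le L^2).$$
The first term contributes at most $(1-\bar\eta)\mathbb P(x_0>1/L)$ to the value of any classifier. Each $(w_u,0)$ attains this up to a negligible error, because $\langle w_u,x\rangle-\omega x_0$ has standard deviation $L^{-2}$. The second term contributes $\varepsilon_0P(w')\Theta(\tau)$ up to a negligible error. Inequality (2) finishes the proof. ∎

**Proof of Proposition 3.**

*Part 1.* We have $|S_v|\le C$ and $|M_{uv}|\le C\ell$, which gives the uniform bound. Also $\|S_v\|^2\le C\ell$, and
$$\|M_{uv}\|^2\le C\ell^2\,\mathbb P(|\langle\xi_{uv},x\rangle|\le\ell)\lesssim\ell^3. \tag{3}$$
For $u'\ne u$, write $x=\zeta+hw_u$ with $\zeta\perp w_u$, and integrate $M_{uv}M_{u'v}$ over $h$ first. The factor $B_{uv}$ does not depend on $h$. The argument of $B_{u'v}$ has slope $\langle\xi_{u'v},w_u\rangle\ge2\beta^2$. The remaining factors have bounded second derivatives. Lemma 3 gives $|\mathbb E[M_{uv}M_{u'v}]|\lesssim\ell^5$. Hence
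$$\|G_v\|^2\lesssim\ell+K\ell^3+K^2\ell^5\lesssim\ell .$$

*Part 2.* Let $a\in\mathcal C_u$. Then $|\tau|\le\gamma/10$, and $|w-w_{u'}|\le3\theta$ for every $u'$. If $G_v(x)\ne0$, then $\langle w_{u'},x\rangle\le2\gamma/3$ for some $u'$. Together with $\langle w,x\rangle\ge\tau+\gamma$, this forces $\langle w-w_{u'},x\rangle\ge\gamma/5$. That event has negligible probability, even after a union bound over $u'$.

*Common estimates for parts 3 and 4.* Let $a\in\mathcal C_u$, let $r=r(a)=|w-w_u|+|\tau|$, and let $\zeta$ be standard Gaussian on $w^\perp$. Since $\langle w_{u'},\zeta\rangle=\langle w_{u'}-w,\zeta\rangle$, the event
$$|\langle w_{u'},\zeta\rangle|\le\gamma/10\ \text{ for all }u',\qquad|\langle w_u,\zeta\rangle|\le Lr$$
fails with negligible probability. All our functions are bounded by a power of $T$, so we may work on this event.

Consider a mask $M_{u'v}$ with $u'\ne u$. Along the line $\zeta+hw$, its $\chi$ factor vanishes for $h\notin(\tau,\tau+\gamma)$, so the integral defining $\mathcal A_a$ extends to $\mathbb R$. The argument of $B_{u'v}$ has slope
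$$\langle\xi_{u'v},w\rangle\ge2\beta^2-|w-w_u|\ge\beta^2.$$
By Lemma 3, $|\mathcal A_aM_{u'v}|\lesssim\ell^4$. Summing over masks,
$$\sum_{u'\notin\{u,v\}}|\mathcal A_aM_{u'v}(\zeta)|\lesssim\ell^2. \tag{4}$$

Put $t=\langle w_v,\zeta\rangle$ and $\rho=\langle w,w_v\rangle\in[0.9,1]$. Integration by parts gives
$$\mathcal A_aS_v(\zeta)=\frac{\ell\phi(\tau)}\rho\,\Psi\Big(\frac{t+\rho\tau}\ell\Big)+O(\ell^2). \tag{5}$$
Indeed, the upper boundary term vanishes because $t+\rho(\tau+\gamma)>\ell$. The remaining integral has a prefactor $\ell/\rho$ and a bounded integrand supported on an interval of length $O(\ell)$.

*Part 4.* For $u=v$, equations (4) and (5) give $|\mathcal A_aG_v|\lesssim\ell$. At $a=(w_v,0)$ we have $t=0$ and $\rho=1$, so $|\mathcal A_aG_v-\ell\phi(0)|\lesssim\ell^2$. Now use part 2 and $\phi(0)>1/3$.

*Part 3.* Let $u\neq v$. The Gaussian variable $t$ has variance $1-\rho^2\ge|w-w_v|^2/2\ge\beta^2$. Write $J(\zeta)$ for the main term of (5). By (4) and (5), it suffices to prove
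$$\|J+\mathcal A_aM_{uv}\|^2\lesssim\ell r^2$$
up to a negligible error.

If $r\ge\ell$, we bound the two terms separately. We have $\|J\|^2\lesssim\ell^3$, and $\|\mathcal A_aM_{uv}\|^2\le\|M_{uv}\|^2\lesssim\ell^3$ by (3). This suffices because $\ell^3\le\ell r^2$.

If $r<\ell$, we use the cancellation. The function $B_{uv}$ is $C$-Lipschitz, and $J=B_{uv}(t)+O(r)$. For $x=\zeta+hw$ with $h\in[\tau,\tau+\gamma]$,
$$\langle\xi_{uv},x\rangle=t-\langle w_u,w_v\rangle\langle w_u,\zeta\rangle+h\langle\xi_{uv},w-w_u\rangle=t+O(Lr),$$
and $\langle w_u,x\rangle=h+O(Lr)$. Since $\int_\tau^{\tau+\gamma}\chi\phi=1$, we obtain $\mathcal A_aM_{uv}=-B_{uv}(t)+O(Lr)$.

Thus $|J+\mathcal A_aM_{uv}|\le CLr$. Both terms vanish unless $|t|\le CL\ell$, an event of probability $\lesssim\ell$. This proves the claim. ∎

### A.3 Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Take the parameters of Proposition 3, and let $\kappa=\ell^2L^{-C_1}$ for a large constant $C_1$. The implicit constants below do not depend on $C_1$. The instances are $f_0$ and $f_v=f_0+\kappa G_v$. Since $|\kappa G_v|\le C\ell\le\bar\eta/4$, they all satisfy Assumption 1.

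Apply Lemma 1 with Proposition 3. Outside all cells, use $\|G_v\|^2\lesssim\ell$ and $r(a)\gtrsim1$. This gives
$$\mathrm{KL}_v(a)\lesssim\begin{cases}\kappa^2(\ell\,r(a)^2+\ell^4),&a\notin\mathcal C_v,\\ \kappa^2\ell^2,&a\in\mathcal C_v.\end{cases}$$
Each classifier lies in at most one cell, and $1/K\le\ell^2$. By Proposition 2,
$$\frac1K\sum_v\mathrm{KL}_v(a)\lesssim\kappa^2\big(\ell\,\mathrm{gap}_0(a)+\ell^4\big)=L^{-2C_1}\Big(\frac{\mathrm{gap}_0(a)}{T^{5/8}}+\frac1T\Big).$$
For large $C_1$, the divergence condition of Lemma 2 holds with $R=T^{5/8}$.

For $a\notin\mathcal C_v$, Proposition 3 and Cauchy–Schwarz also give
$$|\mathbb E[G_v;\langle w,x\rangle\ge\tau]|\lesssim\sqrt\ell\,r(a)+\ell^2.$$
Comparing $a$ with $(w_v,0)$, we find
$$\mathrm{gap}_v(a)\ge\frac{\kappa\ell}3+L^{-C}r(a)^2-L^C\kappa\big(\sqrt\ell\,r(a)+\ell^2\big)-\text{negligible}.$$
The terms involving $r(a)$ sum to at least $-L^{3C}\kappa^2\ell$. Hence $\mathrm{gap}_v(a)\ge\kappa\ell/4$ for large $T$. Lemma 2 gives regret at least $T\kappa\ell/8=T^{5/8}L^{-C_1}/8$. ∎

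**Proof of Theorem 2(a).** We may assume $\delta\le1/2$. Take
$$\ell=T^{-\delta/2},\qquad N\ge\max\{2,1/(3\delta)\},\qquad T^{1/3}\le K<2T^{1/3},\qquad\kappa=T^{-1/3}L^{-C_1}.$$
Instance $0$ has labels $f_0$ and exact responses. Instance $v$ has labels $f_0+\kappa S_v$, with no masks. All of them satisfy Assumption 1. In instance $v$, responses are exact except in the following case.

*The response rule.* Let $a\in\mathcal C_u$ with $u\ne v$, and let $W=\{\tau\le\langle w,x\rangle<\tau+\gamma/2\}$. Put $\sigma=|\pi_ww_v|\ge\beta$ and $e=\pi_ww_v/\sigma$. Define
$$g(\zeta)=\int_\tau^{\tau+\gamma/2}S_v(\zeta+hw)\phi(h)\,dh,\qquad\bar g=\mathbb E[S_v;W].$$
The function $g$ depends only on $\langle e,\zeta\rangle$. It has mean $\bar g$ and satisfies $|g|\le C\ell$.

On $W$, the pair $(\zeta,y)$ has density $q_y(\zeta)+y\kappa g(\zeta)/2$ with respect to the Gaussian measure on $w^\perp$. Here $q_y\ge c$ is its density in instance $0$.

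Fix $y$ and the component of $\zeta$ orthogonal to $e$. Along the remaining line, the density $q_y+y\kappa\bar g/2$ has the same total mass. Agents in $W$ apply to $\langle e,\zeta\rangle$ the increasing map from the first density to the second. If the result is $\tilde\zeta$, they report $\tilde\zeta+(\tau+\gamma)w$.

By Lemma 4, $|\tilde\zeta-\zeta|\le C\kappa\ell$. These agents already travel at least $\gamma/2$ along $w$. Their extra cost is therefore at most $2|\tilde\zeta-\zeta|^2/\gamma^2\le T^{-2/3}$. No admission decision changes.

*Information.* Keep $a\in\mathcal C_u$ with $u\neq v$. The function $s\mapsto\mathbb P(W\mid\langle w_v,x\rangle=s)\,\phi(s)$ has $N$-th derivative at most $C\sigma^{-N}\lesssim1$. Lemma 3 gives $|\bar g|\lesssim\ell^{N+1}$. As in Proposition 3(2), $\mathbb E[S_v^2;\langle w,x\rangle\ge\tau+\gamma/2]$ is negligible.

Reveal $(\tilde\zeta,y)$ for agents in $W$, and $(x,y)$ for admitted agents outside $W$. This can only increase the divergence. On $W$, the law of $\tilde\zeta$ is the same in both instances, and the label means differ by $O(\kappa|\bar g|)$. Hence
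$$\mathrm{KL}_v(a)\lesssim\kappa^2\ell^{2N}\le\kappa^2T^{-1/3}.$$

For all other classifiers the responses are exact, and $\mathrm{KL}_v(a)\le C\kappa^2$. Such a classifier either lies in $\mathcal C_v$ or has $\mathrm{gap}_0(a)\gtrsim1$. Therefore
$$\frac1K\sum_v\mathrm{KL}_v(a)\lesssim\kappa^2\big(\mathrm{gap}_0(a)+T^{-1/3}\big)=L^{-2C_1}\Big(\frac{\mathrm{gap}_0(a)}{T^{2/3}}+\frac1T\Big).$$

*Gaps.* The needle raises the value of $(w_v,0)$ by $\kappa(\ell\phi(0)+O(\ell^2))\ge\kappa\ell/3$. It changes values in the other cells by $\lesssim\kappa\ell^{N+1}$. Outside all cells it changes values by $O(\kappa)$, whereas the baseline gap is $\gtrsim1$. Thus $\mathrm{gap}_v\ge\kappa\ell/4$ outside $\mathcal C_v$.

For large $C_1$, Lemma 2 with $R=T^{2/3}$ gives regret at least $T\kappa\ell/8\ge T^{2/3-\delta}$. ∎

**Proof of Theorem 2(b).** Admit everyone for $n_0=\lceil d^{1/3}T^{2/3}\rceil$ cycles; the bound is trivial if $n_0\ge T$. Then commit to a pair $(w,\tau)$ whose halfspace minimizes the empirical error on those reports.

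During exploration, each report is within $\epsilon\gamma/2$ of the truth. So the empirical error of a halfspace on the reports differs from that on the true features by at most the empirical mass of a slab of width $\epsilon\gamma$. Every such slab has Gaussian mass at most $\epsilon\gamma$. By (V3), applied to halfspace errors and to slabs, the chosen pair has expected gap $O(\sqrt{d/n_0}+\epsilon\gamma)$.

After commitment, the slack can change a decision only when $|\langle w,x\rangle-\tau|\le\epsilon\gamma/2$. The total regret is therefore $O(n_0+T\sqrt{d/n_0}+\epsilon\gamma T)$. ∎

### A.4 Proof of Theorem 3

Identify a classifier with its admitted halfspace $H$. If $H$ has direction $e$, write $x=z+se$ with $z\perp e$. Then $H=\{s\ge t_H(z)\}$ for an affine function $t_H$, and the report always reveals $z$.

Let $\mathcal N$ be a finite set of halfspaces, called *anchors*. Among the anchors $A$ with the same direction as $H$ and with $t_A(z)\ge t_H(z)$, let $A_H(z)$ be the one with the smallest $t_A(z)$. Break ties in a fixed order. If no such anchor exists, put $A_H(z)=\emptyset$.

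The set $\{x:x\in A_H(z)\}$ is contained in $H$. Call the rest of $H$ the *residual* $R_H$. Adding anchors can only shrink it.

**Lemma 5.** *Let $\mu$ be a probability measure, $m\ge1$ an integer, and $\mathcal F$ a nonempty finite family of halfspaces. There is a nonempty $\mathcal N\subseteq\mathcal F$ with $|\mathcal N|\le2dm\log_2(2|\mathcal F|)$ such that $\mu(R_H)\le2/m$ for all $H\in\mathcal F$.*

*Proof.* Treat each of the $2d$ directions separately, starting with all its members unsettled. Draw $H,A_1,\dots,A_m$ independently and uniformly from the unsettled members.

For a fixed $x$, at most one of these $m+1$ draws has $x$ in its residual relative to the others. Indeed, if two draws contain $x$, the one with the weakly lower threshold does not have $x$ in its residual. By exchangeability, $\mathbb E\mu(R_H)\le1/(m+1)$.

By Markov's inequality, some choice of $A_1,\dots,A_m$ gives $\mu(R_H)\le2/m$ for at least half of the unsettled members. Add these anchors, settle those members, and repeat. ∎

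Put $n_0=\lceil T^{3/5}\rceil$, $m=\lceil T^{1/5}\rceil$, $\Lambda=CdL$ and $M=2dm\Lambda$. For a sufficiently large constant $C'$, put
$$\varepsilon_k=C'\Big(\sqrt{M\Lambda/2^k}+\sqrt{\Lambda/(mn_0)}+\sqrt M\,\Lambda/n_0\Big).$$

**Algorithm 1: Anchored Elimination**

1. Admit everyone for $n_0$ cycles. Let $\mathcal H_1$ contain one halfspace for each labeling of these points that halfspaces realize.
2. Admit everyone for $n_0$ more cycles. Let $\mu$ be the empirical law of their features.
3. For $k=1,2,\dots$, until the horizon ends:
   - Choose anchors $\mathcal N\subseteq\mathcal H_k$ by Lemma 5.
   - Admit everyone for $n_0$ cycles, obtaining a fresh sample $Z$.
   - For $2^k$ cycles, announce an independent uniform anchor $A_t\in\mathcal N$.
   - For each $H\in\mathcal H_k$, compute the following quantity and clip it to $[-1,1]$:
$$\hat V(H)=\frac{|\mathcal N|}{2^k}\sum_ty_t\,\mathbb I\big(x_t\in A_t,\ A_t=A_H(z_t)\big)+\frac1{n_0}\sum_{(x,y)\in Z}y\,\mathbb I(x\in R_H).$$
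   - Let $\mathcal H_{k+1}$ contain those $H$ with $\hat V(H)\ge\max\hat V-2\varepsilon_k$.

The first sum is observable. A term can be nonzero only if the agent is admitted and $A_t$ has the same direction as $H$. In that case the principal sees both $z_t$ and $y_t$.

**Proof of Theorem 3(a).** By (V1), $\log_2(2|\mathcal H_1|)\le\Lambda$, so $|\mathcal N|\le M$. By (V2), with probability at least $1-1/T$ the best member $H^*$ of $\mathcal H_1$ has gap $O(\Lambda/n_0)$.

There are at most $e^{O(M\Lambda)}$ pairs $(H,\mathcal N)$ drawn from $\mathcal H_1$ with $|\mathcal N|\le M$. By the multiplicative Chernoff bound, with probability at least $1-1/T$ all of them satisfy
$$\mathbb P(R_H)\le2\mu(R_H)+O(M\Lambda/n_0).$$
For the chosen anchors, this gives $\mathbb P(R_H)=O(1/m+M\Lambda/n_0)$.

Condition on the history before epoch $k$. The first part of $\hat V(H)$ averages independent terms with mean $\mathbb E[y;H\setminus R_H]$. Their absolute values and second moments are at most $M$. The second part averages terms with mean $\mathbb E[y;R_H]$ and second moment $\mathbb P(R_H)$.

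Bernstein's inequality and a union bound now give $|\hat V(H)-V(H)|\le\varepsilon_k$ for all active $H$ in all completed epochs, with probability at least $1-O(1/T)$. When $2^k<M\Lambda$, the bound holds by clipping.

On this event $H^*$ always survives, and every member of $\mathcal H_{k+1}$ has value at least $V(H^*)-4\varepsilon_k$. There are $O(L)$ epochs. The expected regret is therefore
$$O\Big(n_0L+\frac{T\Lambda}{n_0}+\sqrt{M\Lambda T}+T\sqrt{\frac\Lambda{mn_0}}+\frac{T\sqrt M\Lambda}{n_0}\Big)=O(d^2T^{3/5}L).\qquad∎$$

**Proof of Theorem 3(b).** Let $\nu=\min\{\gamma,1\}/4$, $\ell=T^{-1/5}$, $K=\lfloor\nu/(3\ell)\rfloor$ and $\kappa=c_1\ell$, for a small constant $c_1$. For $v\in[K]$, put $\tau_v=3\ell(v-1)$. Redefine the instances as
$$f_0=\tfrac12\mathrm{sgn}(x_0)\,\mathbb I(|x_0|>\nu),\qquad f_v=f_0+\kappa S_v,\qquad S_v=-\Psi'\Big(\frac{x_0-\tau_v}{\ell}\Big).$$
Integration by parts gives, uniformly in $t$,
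$$\int_t^\infty S_v\,\phi\,dx_0=\ell\phi(\tau_v)\,\Psi\Big(\frac{t-\tau_v}\ell\Big)+O(\ell^2). \tag{6}$$

A classifier whose direction is not $+e_0$ has $w_0\le1/\sqrt2$. Its baseline gap is a positive continuous function of $(w_0,\tau)$ on the compact set $[-1,1/\sqrt2]\times[-\infty,\infty]$, so it is at least $c$. Its divergence is at most $C\kappa^2\|S_v\|^2\le C\kappa^2\ell$.

For a classifier $H$ with direction $+e_0$, condition on $z$. The conditional baseline gap is always nonnegative. There are two cases.

- If $|t_H(z)|>2\nu$, the conditional gap is at least $c$, and the conditional divergence is at most $C\kappa^2\ell$.
- If $|t_H(z)|\le2\nu$, every admitted agent in the support of a needle is pooled, and the pooled mass is at least $c$. The main term of (6) is nonzero for at most one $v$. The average conditional divergence is therefore at most $C\kappa^2(\ell^2/K+\ell^4)\le C\kappa^2\ell^3$.

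Hence every classifier satisfies
$$\frac1K\sum_v\mathrm{KL}_v(a)\le C\kappa^2\big(\ell\,\mathrm{gap}_0(a)+\ell^3\big)=Cc_1^2\Big(\frac{\mathrm{gap}_0(a)}{T^{3/5}}+\frac1T\Big).$$

Let $\mathcal C_v$ consist of the classifiers with direction $+e_0$ and $\mathbb P(|t_H(z)-\tau_v|<\ell)>1/2$. These sets are disjoint.

The halfspace $\{x_0\ge\tau_v\}$ is optimal under $f_0$. By (6), it gains $\kappa(\ell\phi(\tau_v)+O(\ell^2))$ from needle $v$. A classifier outside $\mathcal C_v$ either has baseline gap at least $c$, or gains at most $\kappa(\ell\phi(\tau_v)/2+O(\ell^2))$. Thus $\mathrm{gap}_v\ge c\kappa\ell$ outside $\mathcal C_v$.

For small $c_1$, Lemma 2 with $R=T^{3/5}$ gives regret at least $cT^{3/5}$. ∎
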